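# A Sharp Threshold on Step-Size Growth for Adaptive Gradient Descent on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how quickly RAdaGD, the adaptive Riemannian gradient method of Park et al. (2026), can increase its step size without information about curvature. We consider $C^2$ geodesically convex functions with a minimizer on complete manifolds, and a parameter family whose step sizes may grow by a factor $1+\Theta(k^{-p})$. The worst-case distance from the $k$-th iterate to a minimizer, relative to the initial data, is $\exp(\Theta(k^{1-2p}))$ for $p<1/2$, polynomial for $p=1/2$, and bounded for $p>1/2$. For $p<1/2$, the iterates diverge for a globally $L$-smooth function on a Hadamard surface with curvature in $[-1,0]$. The same construction makes the Riemannian Malitsky–Mishchenko method diverge. For $p>1/2$, RAdaGD converges, and a variant with a secant smoothness estimate has a non-ergodic $\mathcal O(1/k)$ rate independent of curvature.

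## 1 Introduction

Adaptive step sizes let a gradient method exploit the local smoothness of its objective. We study them for the problem

$$\min_{x\in M} f(x),$$

where $M$ is a complete Riemannian manifold and $f$ is geodesically convex. All methods in this paper are forms of Riemannian gradient descent (RGD):

$$x_{k+1}=\exp_{x_k}(-s_k\operatorname{Grad}f(x_k)).\tag{1}$$

Park et al. (2026) introduced RAdaGD, which chooses $s_k$ without line search, and proved non-ergodic rates under generalized geodesic convexity. Under negative curvature, their results need one of two further hypotheses:

(i) the method *knows* bounds on the curvature and the initial distance (their Corollary 4.7), or

(ii) the iterates lie in a *bounded domain* (their Corollary 4.8).

They also ask whether an extra curvature factor in their rate is an inherent cost of adaptivity.

In this work, we drop both hypotheses and assume ordinary geodesic convexity. The cost of ignoring curvature then takes the form of a speed limit. Step sizes can safely grow by factors $1+\Theta(k^{-p})$ when $p>1/2$, but no uniform bound on the iterates survives when $p\le 1/2$. Euclidean space has no such threshold. The experiments of Park et al. use $p=0.1$.

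### 1.1 Contributions

- **A lower bound.** Take any step sizes with $s_{k+1}\ge(1+ck^{-p})s_k$ for large $k$, where $p<1/2$. We construct a Hadamard surface of bounded curvature and an $L$-smooth geodesically convex function on which every step passes the test of RAdaGD, yet the distance to the solution set is $\exp(\Omega(k^{1-2p}))$.
- **A matching upper bound.** For a class of parameters containing both choices proposed by Park et al. for unknown curvature, the iterates expand by at most $\mathcal O(1)\exp(\mathcal O(\sum_{j\le k}A_j^{-2}))$ on every complete manifold. Here $1+1/A_j$ bounds the growth factor of the step size.
- **No curvature factor below the limit.** For these parameters, $\sum_k A_k^{-2}<\infty$ implies convergence without (i), (ii), or any curvature bound. With a secant smoothness estimate, the constant in the $\mathcal O(1/k)$ rate is also free of curvature.
- **Another adaptive method.** The method of Ansari-Önnestam & Malitsky (2025), which converges under nonnegative curvature, can diverge under curvature in $[-1,0]$.

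Our examples concern ordinary geodesic convexity on an unbounded domain. They limit how far the theorems of Park et al. can be extended, and do not contradict them.

## 2 Preliminaries

Prior work is discussed in Appendix A. A *Hadamard surface* is a complete, simply connected, smooth Riemannian surface of nonpositive curvature. We use the following assumption throughout.

**Assumption 2.1.** *The manifold $M$ is connected and complete. The function $f\in C^2(M)$ satisfies $\operatorname{Hess}f\succeq0$ and has a minimizer $x_\star$, with value $f_\star$.*

We call $f$ *$L$-smooth* on a set if $\operatorname{Hess}f\preceq L$ there. For a run of (1), write $g_k=\operatorname{Grad}f(x_k)$ and

$$a_k=\|g_k\|,\qquad \ell_k=s_ka_k,\qquad F_k=f(x_k)-f_\star,\qquad d_k=d(x_k,x_\star),\qquad R=d_0+\ell_0.$$

Let $\Gamma_k$ be parallel transport from $x_{k+1}$ back to $x_k$ along the step. Define

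$$\Delta_k=g_k-\Gamma_kg_{k+1},\qquad D_k=F_k-F_{k+1}-s_k\langle\Gamma_kg_{k+1},g_k\rangle,\qquad E_k=F_{k+1}-F_k+s_ka_k^2.$$

Convexity gives $D_k,E_k\ge0$, and direct calculation gives $D_k+E_k=s_k\langle\Delta_k,g_k\rangle$. We use the convention $0/0=0$. The notation $X\asymp Y$ means $cY\le X\le CY$ for positive constants $c,C$.

## 3 Gradient steps under geodesic convexity

We consider two estimates of local smoothness:

$$L_{k+1}=\frac{\|\Delta_k\|^2}{2D_k}\quad\text{(original)},\qquad\qquad L_{k+1}=\frac{2\|\Delta_k\|^2}{s_k\langle\Delta_k,g_k\rangle}\quad\text{(secant)}.\tag{2}$$

The first is the estimate of Park et al., who bound it using generalized geodesic convexity. The second is twice a Barzilai–Borwein ratio. Ordinary convexity controls both on bounded runs.

**Lemma 3.1.** *Both estimates are finite. Moreover:*

*(i) The secant estimate is at most $2L$ if $f$ is $L$-smooth along the step.*

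*(ii) The original estimates are bounded on any run for which $\{x_k\}$ and $\{\ell_k\}$ are bounded.*

The main difficulty is therefore to bound the run. We do this by comparing each step with the gradient flow, which needs no curvature bound.

**Lemma 3.2.** *Let $y_k$ be the point reached at time $s_k$ by the gradient flow from $x_k$. Then*

$$d(y_k,x_{k+1})^2\le2s_kE_k,\qquad d(y_k,x_\star)^2\le d_k^2-2s_kF_k+\ell_k^2.$$

Both lemmas are proved in Appendix B.

## 4 Stability analysis of RAdaGD

With the original estimate, the following is an equivalent form of Algorithm 1 of Park et al.

**Algorithm 1 (RAdaGD).** The input is $x_0\in M$, $s_0>0$, and positive sequences $A_k,B_k,\tilde B_k$, with $A_{-1}=0$. Put

$$q_k=\min\Big\{\frac{A_{k-1}+1}{A_k},\frac{A_k}{\tilde B_{k+1}}\Big\},\qquad \rho_k=\Big(\frac{A_k}{B_k}+\frac{\tilde B_{k+1}}{A_k}\Big)^{-1}.$$

For $k=0,1,\dots$, compute $x_{k+1}$ by (1) and $L_{k+1}$ by (2), and set

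$$s_{k+1}=\begin{cases}q_ks_k&\text{if }s_kL_{k+1}<1\quad\text{(a growth step)},\\ \min\{q_ks_k,\ \rho_k/L_{k+1}\}&\text{otherwise}\quad\text{(a cut)}.\end{cases}$$

We first state our result for the representative family

$$\tilde B_k=\mu(k+2)^p,\qquad A_k=\tilde B_k+2,\qquad B_k=\alpha\tilde B_k,\tag{3}$$

where $p,\alpha\in(0,1)$ and $0<\mu\le1/p$. Here $q_k-1\sim1/A_k$.

**Theorem 4.1.** *Fix $s_0>0$, parameters (3), and either estimate in (2). Let $\mathcal D_k$ be the supremum of $d(x_k,x_\star)/R$ over all instances satisfying Assumption 2.1 with $R>0$. As $k\to\infty$,*

$$\mathcal D_k=\begin{cases}\exp(\Theta(k^{1-2p}))&\text{if }p<1/2,\\ k^{\Theta(1)}&\text{if }p=1/2,\\ \mathcal O(1)&\text{if }p>1/2.\end{cases}$$

*The lower bounds hold on Hadamard surfaces with curvature in $[-1,0]$. Furthermore:*

*(i) If $p<1/2$, one instance gives the lower bound for all large $k$. The worst case of $F_k/(LR^2)$ over globally $L$-smooth instances is also $\exp(\Theta(k^{1-2p}))$.*

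*(ii) If $p>1/2$, every run converges to a minimizer and satisfies $F_k=\mathcal O(1/k)$, with a constant depending on the instance.*

Appendix C.4 derives this theorem from the general results below.

### 4.1 Lower bound for general step sizes

**Theorem 4.2.** *Let $p\in[0,1/2]$ and $c_0>0$. Let $\{s_k\}$ be positive, with $s_{k+1}\ge(1+c_0k^{-p})s_k$ for all large $k$. There is $c>0$ for which the following hold.*

*(i) Suppose $p<1/2$. There are a Hadamard surface $M$ with curvature in $[-1,0]$, a globally $L$-smooth geodesically convex $f\in C^\infty(M)$ with a minimizer $x_\star$, and a point $x_0$ such that (1) satisfies*

$$0<a_{k+1}<a_k,\qquad F_k-F_{k+1}=\tfrac12\ell_k(a_k+a_{k+1})\tag{4}$$

*for every $k$, and*

$$\operatorname{dist}(x_k,\operatorname{argmin}f)\ge\exp(ck^{1-2p})\qquad\text{for all large }k.$$

*(ii) In (i), $L$ can be chosen so that, for every large $N$, there is a globally $L$-smooth geodesically convex $f^{(N)}\in C^\infty(M)$ that is minimized at $x_\star$, agrees with $f$ near $x_0,\dots,x_{N-1}$, and satisfies*

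$$f^{(N)}(x_N)-f^{(N)}(x_\star)\ge\exp(cN^{1-2p}).$$

*(iii) Suppose $p=1/2$. For every $N\ge1$, there is an instance of the type in (i) satisfying (4) for $k<N$ and $d(x_N,x_\star)\ge N^cR/4$.*

Property (4) implies

$$D_k-\tfrac12s_k\|\Delta_k\|^2=F_k-F_{k+1}-\tfrac12s_k(a_k^2+a_{k+1}^2)=\tfrac12s_ka_{k+1}(a_k-a_{k+1})>0.\tag{5}$$

Thus the original estimate never triggers a cut.

We describe the mechanism here and give the proof in Appendix C.1. Write $\epsilon=k^{-p}$. The iterates travel around a center at distance $r$. Because the step size grows, the gradient norm can fall by a fraction $\epsilon$ per iteration without shortening the steps. Convexity then permits a change of direction of order $\sqrt\epsilon$.

We place a small patch of negative curvature just after each iterate, so that the step is deflected outward by such an angle. For steps of length of order $\epsilon^{3/2}r$, this deflection can exceed the inward slope that convexity requires. Each step increases $\log r$ by order $\epsilon^{3/2}\sqrt\epsilon=\epsilon^2$.

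### 4.2 Upper bound for general $A_k$, $B_k$ and $\tilde B_k$

**Assumption 4.3.** *There are $\rho>0$ and $\alpha\in(0,1)$ such that, for all $k\ge0$:*

*(i) $A_{k+1}\le A_k+1$, $\ \tilde B_{k+1}\le A_k$, and $\rho_k\ge\rho$;*

*(ii) $1\le A_k\le A_{k+1}$, $\ A_k\to\infty$, and $B_k\le\alpha\tilde B_{k+1}$.*

Part (i) is condition (10) of Park et al. Both parts hold for (3), and for the two choices they propose for unknown curvature (their Remark 4.9 and Lemma G.1).

In this subsection, Assumptions 2.1 and 4.3 are in force and either estimate in (2) may be used. The constants $C$ and $k_1$ depend only on the three parameter sequences.

Our Lyapunov function adds a multiple of the step length to the distance before squaring. This term pays for the deviation from the gradient flow.

**Proposition 4.4.** *Let $m=2/(1-\alpha^{1/4})$ and*

$$U_k=\big(d_k+m\sqrt{A_k}\,\ell_k\big)^2+\tfrac12A_ks_kF_k.$$

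*For all $k\ge k_1$,*

$$U_{k+1}+\tfrac14s_{k+1}F_{k+1}+\tfrac18A_k\ell_k^2\le\Big(1+\frac{450m^2}{A_k^2}\Big)U_k.\tag{6}$$

**Theorem 4.5.** *Let $\Pi_k=C\exp\big(C\sum_{j\le k}A_j^{-2}\big)$. For every $k\ge0$,*

$$d_k^2+\sum_{j\le k}(s_jF_j+A_j\ell_j^2)\le\Pi_kR^2,\tag{7}$$

$$F_k\le\frac{\Pi_kR^2}{\min_{j\le k}s_j}\Big(\frac1{k+1}+\frac1{A_{\lfloor k/2\rfloor}^2}\Big).\tag{8}$$

**Corollary 4.6.** *Suppose $\sum_kA_k^{-2}<\infty$. Then all steps lie in $\bar B(x_\star,CR)$, the iterates converge to a minimizer, and $F_k=\mathcal O(1/k)$. If the secant estimate is used and $f$ is $L$-smooth on this ball, then*

$$f(x_k)-f_\star\le C\,\frac{(L+1/s_0)R^2}{k+1}.\tag{9}$$

The proofs are in Appendices C.2 and C.3. Neither the algorithm nor the bound (9) involves curvature, so a curvature factor is not inherent in line-search-free adaptivity. For the original estimate, our rate constant may depend on the geometry through Lemma 3.1(ii).

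## 5 Applications

### 5.1 The practical parameters of RAdaGD

For unknown curvature, Park et al. (2026, Lemma G.1) use (3) with $(p,\mu,\alpha)=(0.1,2,0.999)$. Under their hypotheses, the error is $\mathcal O(k^{-0.1})$. Theorem 4.1 shows what happens on unbounded domains under ordinary convexity.

**Corollary 5.1.** *For these parameters, the worst case of $F_k/(LR^2)$ over $L$-smooth geodesically convex $C^2$ functions with a minimizer, on Hadamard surfaces with curvature in $[-1,0]$, is $\exp(\Theta(k^{0.8}))$.*

In contrast, the parameters in their Remark 4.9 have $A_k\asymp k+1$. By Corollary 4.6, those parameters need no bounded domain.

### 5.2 The Riemannian Malitsky–Mishchenko method

Ansari-Önnestam & Malitsky (2025) study the rule

$$s_{k+1}=\min\Big\{\sqrt{1+\vartheta_k}\,s_k,\ \frac{\ell_k}{\sqrt2\,\|\Delta_k\|}\Big\},\qquad \vartheta_0=0,\quad\vartheta_k=\frac{s_k}{s_{k-1}}.\tag{10}$$

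They prove that its iterates converge to a minimizer on complete manifolds of nonnegative curvature. A two-sided curvature bound cannot replace this assumption.

**Corollary 5.2.** *For every $s_0>0$, there are a Hadamard surface with curvature in $[-1,0]$, a globally $L$-smooth geodesically convex function with a minimizer, and a starting point for which (10) gives $\operatorname{dist}(x_k,\operatorname{argmin}f)\ge e^{ck}$ for some $c>0$ and all large $k$.*

The proof is in Appendix D.

## 6 Conclusion

Under ordinary geodesic convexity, the family (3) has uniformly bounded iterates over complete manifolds exactly when $p>1/2$. For $p<1/2$, its worst-case distance and error both grow as $\exp(\Theta(k^{1-2p}))$.

The examples have two limitations. First, the surfaces have variable curvature, so they do not settle the question for hyperbolic space or positive definite matrices. Second, the function values along our single divergent run do decrease to $f_\star$. The large errors in Theorem 4.2(ii) use a function that depends on the horizon. Whether one function can prevent convergence of the values remains open.

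## References

L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.

A. Ansari-Önnestam and Y. Malitsky. Adaptive gradient descent on Riemannian manifolds with nonnegative curvature. *arXiv:2504.16724*, 2025.

J. Barzilai and J. M. Borwein. Two-point step size gradient methods. *IMA Journal of Numerical Analysis*, 1988.

G. C. Bento, G. N. Grapiglia, M. S. Louzeiro, and D. Zhang. A Riemannian AdaGrad-Norm method. *arXiv:2509.19682*, 2025.

J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *arXiv:2001.07999*, 2020.

C. Criscitiello. Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. *arXiv:2610.26815*, 2026.

C. Criscitiello and N. Boumal. Curvature and complexity: Better lower bounds for geodesically convex optimization. *Conference on Learning Theory*, 2023.

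J.-P. Demailly. *Complex Analytic and Differential Geometry*. Online book, 2012.

D. Dodd, L. Sharrock, and C. Nemeth. Learning-rate-free stochastic optimization over Riemannian manifolds. *International Conference on Machine Learning*, 2024.

L. Hamilton and A. Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. *Neural Information Processing Systems*, 2021.

T. Li and G. Lan. A simple uniformly optimal method without line search for convex optimization. *Mathematical Programming*, 2025.

Y. Malitsky and K. Mishchenko. Adaptive gradient descent without descent. *International Conference on Machine Learning*, 2020.

D. Martínez-Rubio, C. Roux, and S. Pokutta. Convergence and trade-offs in Riemannian gradient descent and Riemannian proximal point. *International Conference on Machine Learning*, 2024.

R. H. Nochetto, G. Savaré, and C. Verdi. A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. *Communications on Pure and Applied Mathematics*, 2000.

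J. Park, J. J. Suh, B. Wang, A. Bhattacharya, and S. Ma. Adaptive gradient descent on Riemannian manifolds and its applications to Gaussian variational inference. 2026.

J. J. Suh and S. Ma. An adaptive and parameter-free Nesterov's accelerated gradient method for convex optimization. *arXiv:2505.11670*, 2025.

H. Zhang and S. Sra. First-order methods for geodesically convex optimization. *Conference on Learning Theory*, 2016.

# Appendix

## A Prior work and motivation

### A.1 Riemannian optimization

The analysis of Zhang & Sra (2016) uses a distortion factor $\zeta$ that grows linearly with distance under negative curvature. It therefore needs a bound on the iterates. For step size $1/L$, Martínez-Rubio et al. (2024) prove such a bound, of order $\zeta d_0$ with $\zeta$ evaluated at $d_0$.

Hamilton & Moitra (2021), Criscitiello & Boumal (2023), and Criscitiello (2026) prove oracle lower bounds under negative curvature. These concern the number of queries needed to reach a given accuracy. Our lower bound concerns the stability of step-size growth.

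### A.2 Adaptive algorithms

The rule (10) descends from Malitsky & Mishchenko (2020). RAdaGD extends the method of Suh & Ma (2025), which uses the smoothness estimate of Li & Lan (2025). The secant ratio goes back to Barzilai & Borwein (1988). Dodd et al. (2024) and Bento et al. (2025) study different Riemannian rules, based on accumulated gradient norms. The results closest to ours are those of Park et al. and of Ansari-Önnestam & Malitsky, described above.

### A.3 Sources of the techniques

Lemma 3.2 integrates the evolution variational inequality (Ambrosio et al., 2008), in the spirit of the a posteriori estimates of Nochetto et al. (2000). The function-value term of $U_k$ follows Suh & Ma and Park et al. Building a convex function around a prescribed trajectory is in the spirit of Bolte & Pauwels (2020). Criscitiello & Boumal also use distances to totally geodesic sets as building blocks. Smoothing cone points is classical, as is the regularized maximum (Demailly, 2012, §I.5).

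## B Deferred proofs for Section 3

### B.1 Proof of Lemma 3.1

We may assume $g_k\ne0$. Put $v=-g_k/a_k$. Let $H(t)$ be the Hessian at arclength $t$ along the step, transported to $x_k$, and let $\eta(t)=\langle H(t)v,v\rangle$. Then

$$\Delta_k=-\int_0^{\ell_k}Hv\,dt,\qquad D_k=\int_0^{\ell_k}t\,\eta\,dt,\qquad s_k\langle\Delta_k,g_k\rangle=\ell_k\int_0^{\ell_k}\eta\,dt.$$

If $0\preceq H\preceq L$, then $\|Hv\|^2\le L\eta$. The Cauchy–Schwarz inequality now gives (i).

For (ii), let $K$ be a compact set containing all the steps, and let $f$ be $L$-smooth on $K$. Choose $t_0>0$ so that, for every $y\in K$, the injectivity radius at $y$ exceeds $2t_0$ and $\|d\exp_y\|\le2$ on the ball of radius $2t_0$. On $\bar B(y,2t_0)$, the function

$$\varphi_y=f-f(y)-\langle\operatorname{Grad}f(y),\log_y(\cdot)\rangle$$

is nonnegative, and its gradient vanishes at $y$. By compactness, its Hessian has norm at most some $\Lambda>0$ independent of $y$.

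Let $y$ be the point at arclength $t_1=\min\{t_0,\ell_k\}$ along the step, and put $w=\operatorname{Grad}\varphi_y(x_k)$. Since $\|w\|\le\Lambda t_0$, the geodesic step $-w/\Lambda$ from $x_k$ stays in $\bar B(y,2t_0)$. Taylor's inequality and $\varphi_y\ge0$ give

$$\|w\|^2\le2\Lambda\varphi_y(x_k)=2\Lambda\int_0^{t_1}t\,\eta\,dt\le2\Lambda D_k.$$

Let $T=(d\exp_y)_{\log_yx_k}$, so that $T^*w=T^*g_k-\operatorname{Grad}f(y)$. The vector $g_k$ is tangent to the step. By the Gauss lemma, $T^*g_k$ is its parallel transport to $y$. Hence

$$\Big\|\int_0^{t_1}Hv\,dt\Big\|^2=\|T^*w\|^2\le8\Lambda D_k.$$

The rest of the step, if nonempty, has $t\ge t_0$, so

$$\Big\|\int_{t_1}^{\ell_k}Hv\,dt\Big\|^2\le L\ell_k\int_{t_1}^{\ell_k}\eta\,dt\le\frac{L\ell_k}{t_0}D_k.$$

Thus $L_{k+1}\le8\Lambda+L\ell_k/t_0$. Applying these bounds to a single step proves finiteness. □

### B.2 Proof of Lemma 3.2

Let $y(t)$ be the gradient flow from $x_k$. Its speed is nonincreasing because $\operatorname{Hess}f\succeq0$. It therefore exists for all $t\ge0$, and $f(y(t))\ge f(x_k)-ta_k^2$.

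Fix $z\in M$. Let $w$ be the initial velocity of a minimizing geodesic from $y(t)$ to $z$, parametrized on $[0,1]$. By first variation and convexity, the upper right derivative of $\frac12d(y(t),z)^2$ is at most

$$\langle\operatorname{Grad}f(y(t)),w\rangle\le f(z)-f(y(t))\le f(z)-f(x_k)+ta_k^2.$$

Integration gives

$$d(y_k,z)^2\le d(x_k,z)^2+2s_k(f(z)-f(x_k))+\ell_k^2.$$

Take $z=x_{k+1}$, using $d(x_k,x_{k+1})\le\ell_k$, and then $z=x_\star$. □

## C Deferred proofs for Section 4

### C.1 Proof of Theorem 4.2

We first treat $p<1/2$. It suffices to obtain curvature in $[-C,0]$. Indeed, multiplying both the metric tensor and $f$ by a large constant preserves the iterates, the smoothness constant, and (4), and brings the curvature into $[-1,0]$.

Fix a smooth convex function $\psi:\mathbb R\to\mathbb R$ that vanishes on $(-\infty,1/2]$ and equals $t-1$ for $t\ge2$. Then $0\le\psi'\le1$, and $t-1\le\psi(t)\le t$ for $t\ge0$.

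Let $\epsilon_k=(k+1)^{-p}$. Choose a positive, strictly decreasing sequence $\hat a_k$ that equals $\epsilon_k^{3/2}/s_k$ for large $k$. The hypothesis on $s_k$ gives, for all $k$,

$$s_k\hat a_k\asymp\epsilon_k^{3/2},\qquad \hat a_{k+1}\le(1-c\epsilon_k)\hat a_k.$$

In Steps 1–5, constants depend only on these sequences and on fixed auxiliary functions. They do not depend on the small parameter $\kappa>0$, or on the radius $r_0$, which is chosen after $\kappa$. Set

$$\omega_k=\kappa\epsilon_k^{1/2},\qquad\beta_k=\kappa^2\epsilon_k^{1/2},\qquad h_k=\kappa^3s_k\hat a_k\asymp\kappa^3\epsilon_k^{3/2},\qquad\tau_k=10/h_k.$$

**Step 1: The trajectory.** Give the plane of pairs $(r,\theta)\in\mathbb R^2$ the metric

$$dr^2+J(r)^2d\theta^2,\qquad J(r)=\tfrac12+\tfrac12\psi(2r).$$

This metric is complete, and its curvature $-J''/J$ lies in $[-C,0]$. Each line $\{\theta=\Theta\}$ is a geodesic.

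For $r\ge1$ we have $J(r)=r$. There we compute using the local isometry $(r,\theta)\mapsto re^{i\theta}$, continuing angles without reduction modulo $2\pi$. Write $n(\Theta)=ie^{i\Theta}$ for the unit normal to $\{\theta=\Theta\}$.

Put $x_\star=(1,0)$ and $x_0=(r_0,0)$. Given $x_k=(r_k,\theta_k)$, define

$$\ell_k=h_kr_k,\qquad \nu_k=n(\theta_k+\beta_k),\qquad z_k=x_k+\tau_k\,n(\theta_k+\beta_k+h_k/2),$$

$$x_{k+1}=z_k+e^{-i\omega_k}(x_k+\ell_k\nu_k-z_k).\tag{11}$$

In particular,

$$|x_{k+1}-x_k-\ell_k\,n(\theta_k+\beta_k-\omega_k)|\le\tau_k.\tag{12}$$

We claim that $r_0$ can be chosen so that

$$r_k\ge\kappa^{-10}(k+1)^4\qquad\text{for all }k.\tag{13}$$

Suppose (13) holds at $k$. Since $(k+1)^{-4}\le\epsilon_k^4$, we have

$$3+\tau_k+\tau_{k+1}\le C\kappa^4\epsilon_k\ell_k.\tag{14}$$

By (12), $\log(x_{k+1}/x_k)=ih_ke^{-i(\omega_k-\beta_k)}+\mathcal O(\kappa^6\epsilon_k^{5/2})$. For small $\kappa$, the real and imaginary parts give

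$$\log(r_{k+1}/r_k)\asymp\kappa^4\epsilon_k^2,\qquad h_k/2\le\theta_{k+1}-\theta_k\le2h_k.\tag{15}$$

Thus, as long as (13) holds at the earlier indices,

$$r_k\ge r_0\exp\Big(c\kappa^4\sum_{j<k}\epsilon_j^2\Big).\tag{16}$$

Since $p<1/2$, the exponential dominates every polynomial. A sufficiently large $r_0$ therefore closes the induction.

Define the intended gradient norms and function values by

$$a_k=\ell_k/s_k=\kappa^3\hat a_kr_k,\qquad F_k=\tfrac12\sum_{j\ge k}\ell_j(a_j+a_{j+1}).$$

For small $\kappa$, (15) implies

$$a_{k+1}r_{k+1}\le(1-c\epsilon_k)a_kr_k,\qquad a_{k+1}\le(1-c\epsilon_k)a_k.\tag{17}$$

We have $h_j\le C\kappa\beta_k\epsilon_j$ for $j\ge k$. Telescoping the first inequality in (17) gives

$$\tfrac12a_k\ell_k\le F_k\le C\kappa\beta_k\sum_{j\ge k}\epsilon_ja_jr_j\le C\kappa\beta_ka_kr_k.\tag{18}$$

**Step 2: The surface.** For each $k$, cut along the outward radial ray starting at $z_k$, and insert a Euclidean sector of angle $\omega_k$. This creates a cone point of angle $2\pi+\omega_k$ at $z_k$.

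Smooth the cone point using the rotationally symmetric metric

$$dt^2+j_k(t)^2d\varphi^2,\qquad j_k(t)=t+\frac{\omega_k}{8\pi}\psi(4t).$$

This metric is Euclidean near $t=0$ and has curvature in $[-C,0]$. Its part $t\ge1/2$ is the flat cone of angle $2\pi+\omega_k$ with a disc of radius less than $1/2$ removed. So it fits smoothly into the surface.

Let the *obstacle* $O_k$ be the union, in the original plane, of the cut and the closed unit disc about $z_k$. The metric is unchanged away from the obstacles. Put $\Theta_k'=\theta_k+\arcsin(3/r_k)$. From $\tau_k\ge10$, (14), and (15),

$$O_k\subset\{\Theta'_k<\theta<\theta_{k+1},\ r\ge r_k-\tau_k-1\},\qquad r_{k+1}-\tau_{k+1}-1>r_k.\tag{19}$$

The obstacles are therefore disjoint and locally finite. The resulting surface $M$ is complete, homeomorphic to a plane, and has curvature in $[-C,0]$. It is a Hadamard surface, so all its geodesics minimize length.

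Consider the geodesic of length $\ell_k$ that leaves $x_k$ in direction $\nu_k$. It passes $z_k$ on the outer side, at distance $\tau_k\sin(h_k/2)\ge4$, and so avoids the smoothed disc. Measure its polar angle about $z_k$ from the first edge of the inserted sector. This angle increases from nearly $-\pi/2$ to nearly $\pi/2$, because $\ell_k/\tau_k$ is large. The geodesic thus crosses the whole sector.

In the original coordinates, the part beyond the sector is rotated about $z_k$ by $-\omega_k$, exactly as in (11). The coordinate $\theta$ increases along both parts, so by (19) no other obstacle is met. We conclude that

$$x_{k+1}=\exp_{x_k}(\ell_k\nu_k),\quad\text{with final direction }n(\theta_k+\beta_k-\omega_k).\tag{20}$$

**Step 3: One convex function for each iterate.** Call $\Theta$ *free* if the line $\{\theta=\Theta\}$ meets no obstacle. Such a line is a complete geodesic of $M$ and bounds two convex half-planes. By (19), $\theta_k$ and $\Theta_k'$ are free.

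For free $\Theta$, let $\delta_\Theta$ be the distance to the half-plane $\{\theta\ge\Theta\}$, and let $\phi_\Theta=\psi\circ\delta_\Theta$. Off the half-plane, $\delta_\Theta$ is smooth. Its Hessian eigenvalues are $0$ and $Y'/Y$, where $Y$ solves the Jacobi equation $Y''=-KY$, $Y(0)=1$, $Y'(0)=0$, along the perpendicular. As the curvature $K$ lies in $[-C,0]$, we have $0\le Y'/Y\le\sqrt C$. Hence $\phi_\Theta$ is smooth, convex, $1$-Lipschitz, and satisfies $\operatorname{Hess}\phi_\Theta\preceq C$.

By (13), the obstacles $O_j$ with $j\ge k$ have total angular width at most

$$\sum_{j\ge k}C/r_j\le C\kappa^{10}(k+1)^{-3}<h_k.$$

We can therefore choose a free angle

$$\Theta_k\in[\theta_k+\beta_k+h_k,\ \theta_k+\beta_k+2h_k].$$

The Euclidean perpendicular from $x_k$ to the line $\Theta_k'$ has length $3$ and meets no obstacle. The perpendicular to the line $\Theta_k$ lies in $\{\theta\ge\theta_k,\ r\le r_k\}$, so it misses every $O_j$ with $j\neq k$.

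It also misses $O_k$. The affine function $\langle\,\cdot-x_k,e^{i\Theta_k}\rangle$ vanishes on the perpendicular, is at least $\tau_k\sin(h_k/2)\ge4$ at $z_k$, and increases along the cut.

Both perpendiculars are thus geodesics of $M$, and they realize the distances to the half-planes. It follows that

$$\delta_{\Theta_k}(x_k)=r_k\sin(\Theta_k-\theta_k)\ge r_k\beta_k/2,\tag{21}$$

and that $\phi_{\Theta_k}$ and $\phi_{\Theta_k'}$ have gradients $-n(\Theta_k)$ and $-n(\Theta_k')$ at $x_k$.

Write $\nu_k=u_kn(\Theta_k)+w_kn(\Theta_k')$. Since $\Theta_k'-\theta_k\le\beta_k/2$, both coefficients are positive. The law of sines gives $w_k\asymp h_k/\beta_k$. The triangle inequality and projection onto $n(\Theta_k)$ bound $u_k$. Altogether,

$$w_k\asymp\kappa\epsilon_k,\qquad1-w_k\le u_k\le1-w_k/2.\tag{22}$$

Define the smooth convex functions

$$b_k=u_k\phi_{\Theta_k}+w_k\phi_{\Theta'_k},\qquad f_k=F_k+a_k\big(b_k-b_k(x_k)\big).$$

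Then $f_k$ is $a_k(1+w_k)$-Lipschitz, and

$$f_k(x_k)=F_k,\qquad\operatorname{Grad}f_k(x_k)=-a_k\nu_k.\tag{23}$$

For small $\kappa$, (18), (21), and (22) give

$$F_k-a_kb_k(x_k)\le-a_kr_k\beta_k/4.\tag{24}$$

The curve $r=1$ shows that $x_\star$ is within distance $\Theta_k\le k+1$ of both half-planes. Also $r_k\beta_k\ge\kappa^{-8}(k+1)^3$. Consequently,

$$f_k(x)\le a_k\big(2d(x,x_\star)-r_k\beta_k/8\big)\qquad\text{for all }x\in M.\tag{25}$$

**Step 4: Each function dominates at its own iterate.** We claim that, for $j\ne k$ and $l=\min\{j,k\}$,

$$F_j-f_k(x_j)\ge c\,\epsilon_l\ell_la_l\ge c\kappa^{-4}a_l.\tag{26}$$

The second inequality follows from (14). For the first, there are three cases.

*Case $j<k$.* For $j\le i<k$, we have $a_k(1+w_k)\le a_{i+1}+C\kappa\epsilon_ia_i$. Apply the Lipschitz bound for $f_k$ along the trajectory, and then (17):

$$F_j-f_k(x_j)\ge\sum_{i=j}^{k-1}\ell_i\Big(\frac{a_i-a_{i+1}}2-C\kappa\epsilon_ia_i\Big)\ge c\epsilon_j\ell_ja_j.$$

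*Case $j>k$ and $\theta_j\ge\Theta_k$.* Here $b_k(x_j)=0$. The claim follows from (24), $F_j>0$, and $r_k\beta_k\ge\ell_k$.

*Case $j>k$ and $\theta_j<\Theta_k$.* Here $\phi_{\Theta_k'}(x_j)=0$. From $x_j$, move radially inward by $\tau_j+2$, and then follow the perpendicular to the line $\Theta_k$. By (19), this path avoids all obstacles. Thus

$$\delta_{\Theta_k}(x_j)\le\tau_j+2+r_j\sin(\Theta_k-\theta_j).$$

Together with (21), this gives

$$b_k(x_k)-b_k(x_j)\ge u_k\big(\langle x_j-x_k,n(\Theta_k)\rangle-\tau_j-3\big).$$

For $k\le i<j$, we have $\theta_k\le\theta_i<\Theta_k$, and hence $|\theta_i+\beta_i-\omega_i-\Theta_k|\le2\omega_k$. By (12),

$$\langle x_{i+1}-x_i,n(\Theta_k)\rangle\ge(1-2\kappa^2\epsilon_k)\ell_i-\tau_i.$$

Put $S=\sum_{i=k}^{j-1}\ell_i$. Summing and using (14) and (22), we obtain

$$b_k(x_k)-b_k(x_j)\ge(1-C\kappa\epsilon_k)S.$$

On the other hand, (17) gives $F_k-F_j\le\frac12(a_k+a_{k+1})S\le(1-c\epsilon_k)a_kS$. For small $\kappa$, these inequalities prove (26).

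**Step 5: The objective.** Let $\xi_0,\xi_1,\dots$ be independent random variables with a common smooth even density supported in $[-1,1]$. Define

$$f(x)=\mathbb E\max\Big\{0,\ \sup_k\big(f_k(x)+a_k\xi_k\big)\Big\}.$$

By (25), only finitely many indices matter on any bounded set. Locally, therefore, $f=\mathcal M(f_0,\dots,f_N)$ for a smooth convex function $\mathcal M$ that is nondecreasing in each variable. So $f$ is smooth and geodesically convex. It is nonnegative, and $f(x_\star)=0$ by (25).

The function $\mathcal M$ satisfies $\sum_k\partial_k\mathcal M\le1$. Moving one derivative onto the density gives $\partial_k^2\mathcal M\le C/a_k$, and convexity then gives $|\partial_j\partial_k\mathcal M|\le C/\sqrt{a_ja_k}$. By the chain rule,

$$\|\operatorname{Hess}f\|\le Ca_0+C\Big(\sum_k\sqrt{a_k}\Big)^2.$$

The series converges by (17), so $f$ is globally $L$-smooth for some $L$.

By (18) and (26), near $x_j$ the maximum is attained at index $j$ for every outcome of the $\xi_k$. Since $\mathbb E\xi_j=0$, we have $f=f_j$ there. Equations (20) and (23) now show that $\{x_k\}$ is the run of (1), and that it satisfies (4).

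**Step 6: Conclusions.** Fix $\kappa$. Convexity and (18) give

$$\operatorname{dist}(x_k,\operatorname{argmin}f)\ge F_k/a_k\ge\ell_k/2=h_kr_k/2.$$

With (16), this proves (i).

For (ii), let $H_N$ be the half-plane $\{\theta\le\theta_{N-1}\}$ and set

$$f^{(N)}=f+\psi(\operatorname{dist}(\cdot,H_N)).$$

The added term is nonnegative, convex, and $C$-smooth uniformly in $N$. It vanishes near $x_\star,x_0,\dots,x_{N-1}$. Along the step from $x_{N-1}$, the distance to $H_N$ is convex and has initial slope $\cos\beta_{N-1}\ge1/2$. Hence $f^{(N)}(x_N)\ge\ell_{N-1}/2-1$, which proves (ii).

For (iii), note that $p<1/2$ was needed in Steps 1–5 only to ensure (13) at infinitely many indices. When $p=1/2$, take $r_0\ge\kappa^{-10}(N+2)^4$. Perform the construction for $k\le N$ only, and end the sum defining $F_k$ at $j=N$. The radii increase, so (13) holds at every index used.

The radial segment from $x_N$ to $(1,\theta_N)$ is minimizing. Therefore $d(x_N,x_\star)\ge r_N-1-\theta_N\ge r_N/2$, while $R\le2r_0$. Now apply (16), using $\sum_{j<N}\epsilon_j^2\ge\log N$. □

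**Remark C.1 (Gradient differences).** By (15) and (20), the angle between $g_k$ and $\Gamma_kg_{k+1}$ is at most $2\omega_k$. Thus $\sigma_k=a_{k+1}/a_k$ satisfies

$$\frac{\hat a_{k+1}}{\hat a_k}\le\sigma_k\le1-c\epsilon_k,\qquad\frac{\|\Delta_k\|^2}{a_k^2}\le(1-\sigma_k)^2+4\kappa^2\epsilon_k,\tag{27}$$

with $c$ independent of $\kappa$.

**Remark C.2 (Initialization).** Park et al. take $s_0$ to be a prescribed constant divided by $L_0$, the gradient difference quotient between $x_0$ and an arbitrary auxiliary point. Our examples are compatible with this rule.

By (18) and (26), $f=f_0$ on $B(x_0,4)$. Move the auxiliary point along the perpendicular from $x_0$ to the line $\Theta_0'$. Near $x_0$ the function is affine, so $L_0=0$. At the foot, the gradient norm is at most $a_0u_0$, so (22) gives $s_0L_0\ge c\kappa\ell_0$. For large $r_0$, continuity yields the prescribed value of $s_0L_0$.

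### C.2 Proof of Proposition 4.4

Assumption 4.3 gives $q_k\le1+1/A_k$. The inequality of arithmetic and geometric means gives $2\rho_k\le\sqrt\alpha$. We first record what each branch of the algorithm guarantees.

**Lemma C.3.** *For either estimate in (2):*

*(i) In a growth step, $a_{k+1}\le a_k$ and $E_k\le s_k\min\{a_k^2/2,\ a_k^2-a_{k+1}^2\}$.*

*(ii) In a cut, $s_{k+1}\le s_k/2$ and $\ell_{k+1}\le\sqrt\alpha\,\ell_k$.*

*Proof.* We use the identity $a_k^2-a_{k+1}^2=2\langle\Delta_k,g_k\rangle-\|\Delta_k\|^2$.

For the original estimate, a growth step has $D_k\ge s_k\|\Delta_k\|^2/2$. Thus $0\le E_k\le s_k(a_k^2-a_{k+1}^2)/2$, which gives (i).

For the secant estimate, a growth step has $\|\Delta_k\|^2\le\langle\Delta_k,g_k\rangle/2$. Hence $\|\Delta_k\|\le a_k/2$ and $\langle\Delta_k,g_k\rangle\le a_k^2-a_{k+1}^2$. Now (i) follows from $0\le E_k\le s_k\langle\Delta_k,g_k\rangle$.

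In a cut, put $t=s_kL_{k+1}\ge1$. Both estimates satisfy $\|\Delta_k\|^2\le2t\langle\Delta_k,g_k\rangle$, that is, $\|\Delta_k-tg_k\|\le ta_k$. Therefore $a_{k+1}\le(2t-1)a_k$. Since $s_{k+1}\le\rho_ks_k/t$, (ii) follows. □

Choose $k_1$ so that $A_k\ge2$ and $A_{k+1}\le\alpha^{-1/2}A_k$ for $k\ge k_1$. Write

$$\lambda_k=\sqrt{A_k}\,\ell_k,\qquad P_k=d_k+m\lambda_k,\qquad G_k=A_ks_kF_k,$$

so that $U_k=P_k^2+G_k/2$. Inequality (6) is immediate if $a_k=0$, so assume $a_k>0$.

**Growth steps.** Let $\sigma=a_{k+1}/a_k\le1$. Lemma C.3(i) gives $F_{k+1}\le F_k-s_ka_k^2/2$. Combining that lemma with Lemma 3.2, we obtain

$$d(y_k,x_\star)^2\le d_k^2-2s_kF_{k+1},\qquad d(y_k,x_{k+1})\le2\ell_k\sqrt{1-\sigma}\le(1-\sigma)\lambda_k+\frac{\lambda_k}{A_k}.$$

Moreover,

$$\lambda_{k+1}\le(1+1/A_k)^{3/2}\sigma\lambda_k\le\sigma\lambda_k+\frac{2\lambda_k}{A_k}.$$

Put $\tilde P=d(y_k,x_\star)+m\lambda_k$. Then $P_{k+1}\le\tilde P+3m\lambda_k/A_k$ and $\tilde P^2\le P_k^2-2s_kF_{k+1}$. Squaring and using $m\lambda_k\le P_k$ gives

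$$P_{k+1}^2\le P_k^2-2s_kF_{k+1}+\frac{15mP_k\lambda_k}{A_k}\le\Big(1+\frac{450m^2}{A_k^2}\Big)P_k^2-2s_kF_{k+1}+\frac{\lambda_k^2}8.$$

For the other term,

$$G_{k+1}\le(A_k+3)s_kF_{k+1}\le G_k-\tfrac12\lambda_k^2+3s_kF_{k+1}.$$

Add half of this inequality to the preceding one. Since $s_{k+1}\le2s_k$, we obtain (6).

**Cuts.** Lemma C.3(ii) gives $\lambda_{k+1}\le\alpha^{1/4}\lambda_k$. Also $d_{k+1}\le d_k+\lambda_k$. By the choice of $m$, we have $P_{k+1}\le P_k-\lambda_k$. As $P_k\ge2\lambda_k$,

$$P_{k+1}^2\le P_k^2-2\lambda_k^2.$$

Convexity gives $F_{k+1}\le F_k+a_{k+1}\ell_k$. Therefore

$$G_{k+1}+\tfrac12s_{k+1}F_{k+1}\le2A_ks_{k+1}(F_k+a_{k+1}\ell_k)\le G_k+2\lambda_k^2.$$

Thus $U_{k+1}+\frac14s_{k+1}F_{k+1}\le U_k-\lambda_k^2$, which implies (6). □

### C.3 Proofs of Theorem 4.5 and Corollary 4.6

*Proof of Theorem 4.5.* At every iteration,

$$\ell_{k+1}\le2\ell_k,\qquad d_{k+1}\le d_k+\ell_k,\qquad s_kF_k\le\ell_kd_k.$$

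So $U_{k_1}$ and all terms of (7) with index at most $k_1$ are bounded by $CR^2$. Iterating (6) proves (7).

For (8), let $\underline s=\min_{j\le k}s_j$ and define

$$W_j=\underline sF_j+\frac{\ell_j^2}{1-\alpha},\qquad j\le k.$$

If step $j<k$ is a cut, then $\underline s(F_{j+1}-F_j)\le\ell_{j+1}\ell_j\le\ell_j^2$ and $\ell_{j+1}^2\le\alpha\ell_j^2$. Hence $W_{j+1}\le W_j$.

In a growth step, $F_{j+1}\le F_j$ and $\ell_{j+1}\le(1+1/A_j)\ell_j$. So in both cases,

$$W_{j+1}\le W_j+\frac{3}{(1-\alpha)A_j^2}\,A_j\ell_j^2.$$

By (7), some $i\in[\lfloor k/2\rfloor,k]$ has $W_i\le C\Pi_kR^2/(k+1)$. Sum the last display from $i$ to $k-1$ and use (7) again. This proves (8), after enlarging the constant in $\Pi_k$. □

*Proof of Corollary 4.6.* The sequence $\Pi_k$ is bounded, so (7) gives $d_k+\ell_k\le CR$. Monotonicity of $A_k$ gives $(k+1)A_k^{-2}\le\sum_jA_j^{-2}$. Since $q_0=1/A_0$ and $q_k\ge1$ for $k\ge1$, induction yields

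$$s_k\ge\min\Big\{\frac{s_0}{A_0},\ \frac{\rho}{\sup_{j\ge1}L_j}\Big\}.$$

Both rate statements now follow from (8) and Lemma 3.1.

By (7), $\lambda_k\to0$ and $\sum_ks_kF_k<\infty$. Since $A_k\le A_0+k$, it follows that $\liminf_kG_k=0$. Choose a subsequence along which $G_k\to0$ and $x_k\to\bar x$. The point $\bar x$ is a minimizer because $F_k\to0$.

Define $U_k$ using $\bar x$ in place of $x_\star$. Then $U_k\to0$ along the subsequence. Since $\prod_k(1+450m^2A_k^{-2})<\infty$, inequality (6) gives $U_k\to0$ along the whole sequence. Hence $x_k\to\bar x$. □

### C.4 Proof of Theorem 4.1

The family (3) satisfies Assumption 4.3, since $A_{k+1}-A_k\le\mu p\le1$ and $A_k/B_k$ is bounded. The upper bounds on $\mathcal D_k$ follow from (7). The upper bound on the error in (i) follows from $F_k\le Ld_k^2/2$. Part (ii) is Corollary 4.6.

For the lower bounds, apply Theorem 4.2 to the sequence $s_{k+1}=q_ks_k$. It remains to check that Algorithm 1 makes no cut, and therefore produces this sequence. For the original estimate, this follows from (5).

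For the secant estimate, choose $\hat a_k$ so that $\hat a_{k+1}/\hat a_k\ge3/4$ for all $k$. This is possible because $q_k\to1$. For small $\kappa$, (27) gives

$$\|\Delta_k\|^2<\tfrac12(1-\sigma_k)a_k^2\le\tfrac12\langle\Delta_k,g_k\rangle,$$

so again there is no cut.

Finally, $x_N$ depends only on the values and gradients at $x_0,\dots,x_{N-1}$. It is therefore unchanged when $f$ is replaced by $f^{(N)}$. Since $L$ and $R$ do not depend on $N$, Theorem 4.2(ii) gives the lower bound on the error. □

## D Deferred proofs for Section 5

Corollary 5.1 is Theorem 4.1(i) with $p=0.1$.

*Proof of Corollary 5.2.* Let $\{s_k\}$ be the sequence obtained by always taking the first entry of the minimum in (10). Its ratios $s_{k+1}/s_k$ begin with $1,\sqrt2$ and increase to $\bar q=(1+\sqrt5)/2$.

Apply Theorem 4.2 with $p=0$. In the construction, choose $\hat a_0=\sqrt2/s_0$ and $\hat a_k=1/s_k$ for $k\ge1$. Then $\hat a_{k+1}/\hat a_k\ge1/\bar q$ for all $k$. For small $\kappa$, (27) gives

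$$\frac{\|\Delta_k\|^2}{a_k^2}\le\Big(1-\frac1{\bar q}\Big)^2+4\kappa^2<0.15<\frac1{2\bar q^2}.$$

The second entry in (10) therefore exceeds $\bar qs_k$ at every iteration and is never selected. By induction, the method follows the constructed run, whose distance to the solution set is at least $e^{ck}$ for large $k$. □
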